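# Almost-everywhere stability of unregularized matrix completion at sample size linear in the rank

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An algorithm is stable if exchanging one training example barely moves its predictions. When this holds for every training set, the consequences for generalization are well understood: the bound of Bousquet and Elisseeff [1] was sharpened by Feldman and Vondrak [7], and Nguyen-Cung and Nguyen [14] removed the last logarithm. Kutin and Niyogi [11] proposed asking for stability only on most training sets, and Wu and Nichani [19] studied sharper bounds in this *almost-everywhere* setting. They lacked a realistic application, and suggested two places to look. One was noisy matrix completion, where the sample might supply the curvature normally provided by a regularizer. The other was stochastic gradient descent under distributional assumptions.

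One obstacle is that the basic unregularized algorithms for matrix completion were not even known to be accurate at the right sample size. Consider a $d\times d$ matrix of rank $r$, incoherence $\mu$ and condition number $\kappa$. Without noise, nuclear norm minimization recovers it from $O(\mu rd\log d)$ entries [8, 20], and specially designed nonconvex schemes also reach near-optimal sample sizes [2, 21]. Up to logarithms, the best guarantees we know for the three standard iterations are much weaker.

- Singular value projection (SVP) was introduced, and conjectured to converge, by Jain et al. [9]. Ding and Chen [6] proved convergence from $\kappa^6\mu^4r^6d$ noiseless entries.
- Alternating least squares (ALS) has been analyzed with fresh samples at each step [10] or with a regularizer [18]. We know of no guarantee for the plain algorithm at general rank.
- Gradient descent (GD) converges from $\kappa^{14}\mu^2r^2d$ entries when a balancing penalty is added [4], following Ma et al. [12]. Stöger and Zhu [17] obtained linear dependence on $r$ for Gaussian measurements, using rotation invariance.

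We show that all three, with no regularizer and no sample splitting, are accurate and almost-everywhere stable once the number of noisy examples is $n\ge \mu rd\cdot\mathrm{poly}(\kappa,\log d)$. For SVP and ALS, $n\gtrsim\kappa^2\mu rd\log^4d$ suffices. An adversarial replacement of one example then changes every prediction by $\tilde O(\mu rd/n)$ times the scale of the labels. The results extend to mini-batches.

All of this comes from one transfer theorem. Sampling at rate $p$ perturbs a fixed incoherent matrix by a relative spectral error of about $\sqrt{\mu r/(dp)}$. For matrices that depend on the sample, the standard uniform bound loses a factor $\sqrt{\mu r}$, which leads to sample sizes quadratic in $r$. We prove that, in any system of polynomial matrix equations, one may compute as though the better bound always held. If the resulting triangle inequalities close, then their conclusion is true with high probability, and the solution is almost-everywhere stable.

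Section 2 sets up the model and proves a lemma on graph sums. Section 3 proves the transfer theorem. Section 4 applies it to the three algorithms, and Section 5 discusses what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\circ$ for the entrywise product, and $E_e$ for the matrix with a single one in position $e$. Absolute constants $C$ may change from line to line.

The target is a $d\times d$ matrix $M=U\Sigma V^\top$ with singular values $s_1\ge\dots\ge s_r>0$, and $\kappa=s_1/s_r$. Every row of $U$ and $V$ has squared norm at most $\nu=\mu r/d$, so $\nu\ge1/d$.

An example is a pair $z=(e,y)$, with $e$ uniform in $[d]^2$ and $y=M_e+\varepsilon$. The noise is independent of $e$, is centered, and satisfies $\mathbb E|\varepsilon|^l\le l!\,\sigma^l$ for all $l\ge1$. The training set $S$ consists of $n\le d^2$ independent examples, and $S^{i\leftarrow z'}$ is $S$ with its $i$th example replaced by $z'$. Given $B\ge0$, an example is *admissible* if $|y-M_e|\le B$.

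**Definition 2.1** (Strong hypothesis stability [11]). An algorithm $A$ is strongly $(\gamma,\delta)$ hypothesis stable for a loss $\ell$ if, with probability at least $1-\delta$,
$$\sup_{i,z,z'}|\ell(A_S,z)-\ell(A_{S^{i\leftarrow z'}},z)|\le\gamma .$$

Our algorithms run for $T$ steps, each on a batch of expected size $b\le n$. Every index $i$ is assigned a random set of steps, which contains each given step with probability $b/n$. These sets are i.i.d., independent of the data, and unchanged when an example is replaced. For $b=n$, every step uses all of $S$. Put $p=b/d^2$ and, summing over batch $t$,
$$f_t(X)=\frac1{2p}\sum_i(X_{e_i}-y_i)^2,\qquad \xi_t=\frac1p\sum_iE_{e_i}-\mathbf 1\mathbf 1^\top,\qquad N_t=\frac1p\sum_i\varepsilon_iE_{e_i}.$$
Then
$$\nabla f_t(M+\Delta)=\Delta+\xi_t\circ\Delta-N_t.\tag{1}$$

We next describe the equations that we can handle.

**Definition 2.2** (Flat monomials). A deterministic matrix is a *flat constant of weight $w$* if it equals $wA_1A_2^\top$, where $A_1,A_2$ have spectral norm at most $1$ and rows of norm at most $\sqrt\nu$. Fix finitely many $d\times d$ unknowns $X_v$, some of which are declared flat.

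A *monomial* is built from flat constants, unknowns and the matrices $N_t$ by transposition, multiplication, and the operations $Y\mapsto\xi_t\circ Y$. Transposition preserves flatness, and a product is flat if at least one factor is. The operation $\xi_t\circ Y$ is allowed only for flat $Y$. Neither $\xi_t\circ Y$ nor $N_t$ is flat.

We write $\|Y\|_\flat=\max(\|Y\|,\|Y\|_\infty/\nu)$ for flat expressions, and $\|Y\|_\flat=\|Y\|$ for the others.

**Definition 2.3** (Systems and majorants). A *system* consists of one equation $X_v=F_v(X)$ for each unknown. Here $F_v$ is a deterministic linear combination of monomials with at most ten symbols each, and these monomials are flat if $X_v$ is. A solution is *regular* if $I-DF(X)$ is invertible.

Given $\alpha,\eta>0$ and weights $x_v>0$, the *majorant* $\bar F_v(x)$ is the number obtained from $F_v$ by replacing coefficients by their absolute values, constants and unknowns by their weights, each $\xi_t\circ$ by a factor $\alpha$, and each $N_t$ by $\eta$.

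We use two classical facts. Grothendieck's inequality [15] says that if $a_i,a'_j$ are real vectors of norm at most one, then the matrix $(\langle a_i,a'_j\rangle/2)_{ij}$ is a convex combination of rank-one sign matrices. Robbins' theorem [16] says that a connected multigraph without bridges can be built from one vertex by adding *ears*, which are paths or cycles with old endpoints and new interior vertices.

**Lemma 2.4** (Graph sums). *Consider a connected multigraph with $m$ edges, $v$ vertices and all degrees even. Give each vertex a set of at most $d$ labels. Give each edge a flat matrix of weight one, indexed by the labels of its endpoints. Then the sum, over all labelings, of the product of the edge entries has absolute value at most $d(2\nu)^{m-v+1}$.*

*Proof.* The graph has no bridges, so it is built from $m-v+1$ ears. We induct on their number, allowing also at each vertex a factor in $[-1,1]$ that depends on its label. With no ears the bound is $d$.

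Sum over the interior labels of the last ear. This gives a product of flat matrices and diagonal contractions, whose entries are inner products of vectors of norm at most $\sqrt\nu$. By Grothendieck's inequality, it is $2\nu$ times an average of rank-one sign matrices. Absorb the signs into the factors at the endpoints, which may coincide, and apply the induction hypothesis. □

Mingo and Speicher [13] bound such sums in terms of spectral norms alone. Here incoherence gains a factor $2\nu$ for each independent cycle.

## 3 From majorants to stability

We will expand the solution of a system into long monomials, bound their moments, and correct the truncated expansion by Newton's method. The moment calculation descends from Candès and Tao [3], who treated one linear series under a stronger incoherence assumption. The passage from a very accurate approximate solution to an exact one is in the spirit of Chen et al. [5].

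### 3.1 Moments of words

In this subsection the number of examples is Poisson with mean $n$. Adding one admissible example in position $e$ changes each $\xi_t$ and $N_t$ by multiples of
$$\zeta=E_e/p\qquad\text{and}\qquad Z=BE_e/p,$$
with coefficients in $[-1,1]$. A *word* is a monomial of any length without unknowns, in which some $\xi_t$ may be replaced by $\zeta$ and some $N_t$ by $Z$. We call these four kinds of symbols *data symbols*. The *size* $w(Y)$ of a word is the product of the weights of its constants and one factor per data symbol:
$$\xi_t:\ \sqrt{\nu/p},\qquad N_t:\ \sigma\sqrt{d/p},\qquad \zeta:\ \nu/p,\qquad Z:\ B/p .$$

**Lemma 3.1.** *Suppose $2\nu\le p$. For a word $Y$ with $k\ge1$ data symbols and an integer $q\ge\log d$,*
$$\big(\mathbb E\|Y\|_\flat^{2q}\big)^{1/2q}\le(70qk)^k\,w(Y).$$

*Proof.* Scale all constants to weight one and put $\bar\nu=2\nu$.

*Graphs.* Represent a word by a graph with two terminals. A constant, $N_t$ or $Z$ is a single edge. Products are joined in series, and transposition exchanges the terminals. The operation $\xi_t\circ$ or $\zeta\circ$ adds an edge between the terminals. An entry of the word is the sum, over labelings of the other vertices by $[d]$, of the product of the edge entries.

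The edges of constants, $N_t$ and $Z$ form a path through all vertices, which we call the *spine*. The data edges form a forest, and for a flat word they do not connect the terminals. This follows by induction, since entrywise products are applied only to flat words.

Let $\mathcal G$ consist of $2q$ copies of this graph. Let $\chi$ be its number of spine edges minus its number of vertices, and let $\omega$ be the number of independent cycles among its data edges. We use two arrangements.

- A ring of copies computes $\operatorname{tr}(YY^\top)^q$. Here $\chi=0$ and $\omega\le1$.
- Copies in parallel compute $\sum_{ij}Y_{ij}^{2q}$. Here $\chi=2q-2$, and $\omega=0$ if $Y$ is flat.

In both, the spine is connected and has even degrees. Let $m,k_\xi,k_N,k_\zeta,k_Z$ count the constant edges and the four kinds of data edges in $\mathcal G$.

*Cumulants.* Different entries are independent in the Poisson model. By the moment–cumulant formula, the expected value of $\mathcal G$ is therefore a sum over partitions $\pi$ of the $\xi$ and $N$ edges. All edges in a block must sit at the same entry, and the block contributes their joint cumulant. Distinct blocks are unconstrained.

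Singletons contribute zero. Consider a block of $j\ge2$ edges, of which $l$ are noise edges. Its cumulant is $p^{-j}\mathbb E\varepsilon^l$ times the expected number of examples at that entry belonging to all the batches involved. This does not depend on the entry. It vanishes if $l=1$, and its absolute value is at most $l!\,\sigma^lp^{1-j}$.

Fix a contributing partition. Within each block, merge the row endpoints and merge the column endpoints. The $\zeta$ and $Z$ edges prescribe the labels of their endpoints. If the prescriptions conflict, the term is zero. Otherwise contract these edges, extracting the factor $p^{-k_\zeta}(B/p)^{k_Z}$. Each resulting prescribed vertex has a single possible labeling, and each incident constant is restricted to one row or column, so it stays flat.

Let $v$ be the number of remaining vertices. Originally there were $m+k_N+k_Z-\chi$ vertices, which the data edges divided into $m-\chi-k_\xi-k_\zeta+\omega$ components. Merging and contracting cannot increase this number, and at most $|\pi|$ distinct data edges remain. A graph has no more vertices than edges plus components, so
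$$m-v\ \ge\ \chi-\omega+k_\xi+k_\zeta-|\pi|.\tag{2}$$

*Summing over labels.* Only the constant edges now depend on the labels. Suppose $g$ blocks contain noise edges, and $o$ of these contain an odd number. Delete all $\xi$ and $N$ edges, and insert an all-ones edge for each of the $o$ odd blocks. The all-ones matrix is flat of weight $d$.

The new graph has even degrees, since it is obtained from the merged spine by removing pairs of parallel edges. It has at most $g-o+1$ components. Apply Lemma 2.4 to each component. Since $d\bar\nu\ge1$, the sum over labels is at most
$$\bar\nu^{\,m-v}(d\bar\nu)^{g+1}$$
in absolute value.

Insert (2) and distribute the factors among the blocks. Together with its cumulant, a block without noise receives at most $(\bar\nu/p)^{j-1}\le(\bar\nu/p)^{j/2}$. A block with $l\ge2$ receives at most
$$l!\,dp\,(\sigma/p)^l(\bar\nu/p)^{j-l}\le l!\,\big(\sigma\sqrt{d/p}\big)^l(\bar\nu/p)^{(j-l)/2},$$
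because $dp\ge1$. Each $\zeta$ edge receives $\bar\nu/p$, and the factor $d\bar\nu^{\chi+1-\omega}$ is left over.

The sum over partitions of $J$ elements of the product of the factorials of the block sizes is at most $2^JJ!\le(2J)^J$. Here $J\le2qk$, so the expected value of $\mathcal G$ is at most
$$d\,\bar\nu^{\chi+1-\omega}\big((8qk)^kw(Y)\big)^{2q}.$$
Take $2q$th roots in the two arrangements and add, using $d^{1/q}\le e$ and $24e<70$. □

### 3.2 The transfer theorem

From now on $L\ge\log d$, $T\le e^L$, and $\theta=C_0L^2$ for a large absolute constant $C_0$.

**Theorem 3.2** (Majorants imply accuracy and stability). *Consider a system with at most $e^{2L}$ unknowns. Suppose that $B\ge8\sigma L$ and*
$$\theta\sqrt{\nu/p}\le\alpha\le1,\qquad \eta\ge\theta\max\big(\sigma\sqrt{d/p},\,B/p\big),$$
*and that for every $v$,*
$$\bar F_v(x)\le(1-e^{-L})\,x_v.\tag{3}$$
*Then with probability at least $1-3e^{-2L}$, the system has a regular solution $X$ for $S$, and a regular solution $X'$ for each $S^{i\leftarrow z'}$ with $z'$ admissible, such that for all $v$,*
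$$\|X_v\|_\flat,\ \|X'_v\|_\flat\le2x_v,\qquad \|X_v-X'_v\|_\flat\le2\beta x_v,\qquad\text{where }\beta=\frac\theta p\max\Big(\frac\nu\alpha,\frac B\eta\Big).$$

*Proof.* The hypotheses give $1/d\le\beta\le1$ and $\theta\le\sqrt d$. Let $q=\lceil10L\rceil$ and $K=\lceil C_1L\rceil$, with $C_1$ chosen below. Then choose $C_0$ so that $\theta\ge1600qK$.

*Expansion.* Substitute the equations into themselves repeatedly. A finite substitution tree for $X_v$ consists of a monomial of $F_v$ and a tree for each occurrence of an unknown in it. Each tree yields a multiple of a word, which is flat if $X_v$ is. By (3) and induction on the height, the majorants of all these terms sum to at most $x_v$.

Let $X_{v,k}$ be the sum of the terms with $k$ data symbols. It converges absolutely for every sample. Graded by the number of data symbols, the formal series $\sum_kX_{v,k}$ solves the system.

We also need the linear response. For an unknown $X_{v'}$ and a position $e'$, let $R^{v',e'}$ be the tuple whose only nonzero component is $e^{-L}x_{v'}\nu E_{e'}$, in place $v'$. This is a flat constant of weight $e^{-L}x_{v'}$. After adding it to the system we still have $\bar F(x)\le x$. Let $Y_{v,k}$ be the sum of the terms of the new expansion that have $k$ data symbols and use this constant exactly once. Their majorants also sum to at most $x_v$, and formally
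$$(I-DF(X))Y=R^{v',e'}.$$

*Bounds on the coefficients.* Take a Poisson sample and add one admissible example, in arbitrary batches. Let $X^0_{v,k}$ be the value before the addition. Each word splits into its old value and at most $2^k-1$ words containing $\zeta$ or $Z$, with coefficients in $[-1,1]$.

The size of a word is at most $\theta^{-k}$ times its majorant, and at most $\beta\theta^{-k}$ times that majorant if it contains $\zeta$ or $Z$. Apply Lemma 3.1 and the inequalities of Minkowski and Markov. For $1\le k\le K$ and a fixed position $e$, each of the bounds
$$\|X^0_{v,k}\|_\flat\le4^{-k}x_v,\qquad \|X_{v,k}-X^0_{v,k}\|_\flat\le4^{-k}\beta x_v\tag{4}$$
fails with probability at most $e^{-2q}$. The second holds simultaneously for all labels and batches of the added example. The same bounds apply to $Y_{v,k}$, and likewise $\|N_t\|\le\eta$ before the addition. The terms with $k=0$ are deterministic and have $\flat$-norm at most $x_v$.

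There are at most $5Ke^{8L}$ estimates in all. The Poisson sample has exactly $n-1$ examples with probability at least $1/(3\sqrt n)$. Hence, except with probability $e^{-2L}$, all the estimates hold for each of the $n$ samples obtained by deleting one example from $S$. Since $\mathbb Ee^{|\varepsilon|/2\sigma}\le2$, all examples of $S$ are admissible except with probability $2e^{-2L}$. On the remaining event, the estimates apply to $S$ and to all its admissible neighbors. Fix one of these samples.

*Correction.* Use the norm $\max_v\|X_v\|/x_v$ on tuples. We have $\|\xi_t\|_\infty\le n/p\le d^3$ and $\alpha\ge d^{-1/2}$. So for every matrix $Y$,
$$\|\xi_t\circ Y\|\le d^4\alpha\|Y\|,\qquad\text{and also}\qquad\|N_t\|\le2\eta.\tag{5}$$
Monomials of $F$ have at most ten symbols. Thus (3) and (5) show that $DF$ is $e^{CL}$-Lipschitz on the ball of radius $3$.

Let $\tilde X$ and $\tilde Y$ be the series truncated at order $K$. All terms of order at most $K$ cancel in $\tilde X-F(\tilde X)$ and in $(I-DF(\tilde X))\tilde Y-R^{v',e'}$. By (4) and (5), both residuals have norm at most
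$$\delta_K=e^{CL}(K+1)^{10}4^{-K}.$$
Every tuple of norm one is a combination of the $R^{v',e'}$ whose coefficients have absolute sum at most $e^{6L}$. For large $C_1$, the tuples $\tilde Y$ therefore define a right inverse of $I-DF(\tilde X)$ up to an error of norm $1/2$. So $I-DF(\tilde X)$ is invertible, with inverse of norm at most $e^{CL}$.

None of these constants $C$ depends on $C_1$. For large $C_1$, the map
$$X\mapsto X-(I-DF(\tilde X))^{-1}(X-F(X))$$
is thus a contraction of a ball of radius $e^{CL}\delta_K\le d^{-2}/3$ about $\tilde X$, and $I-DF$ is invertible throughout this ball. Its fixed point is a regular solution with $\|X_v-\tilde X_v\|_\flat\le\beta x_v/3$. This solution does not depend on which example was regarded as added.

By (4), $\|X_v\|_\flat\le2x_v$, and $X_v$ is within $\beta x_v$ of $\sum_{k\le K}X^0_{v,k}$. When example $i$ is regarded as added, this last sum is the same for $S$ and $S^{i\leftarrow z'}$. □

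## 4 Applications

Write $[\cdot]_r$ for the best rank-$r$ approximation. All three algorithms start from the spectral estimate $M_1=[-\nabla f_1(0)]_r$ and continue as follows for $t\ge2$.

- **SVP** sets $M_t=[M_{t-1}-\nabla f_t(M_{t-1})]_r$.
- **ALS** lets $M_t$ minimize $f_t$ over matrices whose row space (for even $t$) or column space (for odd $t$) lies in that of $M_{t-1}$.
- **GD** factors $M_1=U_1V_1^\top$ with $U_1,V_1\in\mathbb R^{d\times r}$ and $U_1^\top U_1=V_1^\top V_1$. It obtains $(U_t,V_t)$ by a gradient step on $(U',V')\mapsto f_t(U'V'^\top)$, and sets $M_t=U_tV_t^\top$. The step size is a fixed $h\in[1/(8s_1),1/(2s_1)]$. For $b<n$ this is mini-batch SGD.

Put $(a,\tau,\rho)=(1,1,\tfrac12)$ for SVP and ALS, and $(a,\tau,\rho)=\big(\kappa,\max(\kappa,T),1-\tfrac1{16\kappa}\big)$ for GD.

**Theorem 4.1** (Unregularized matrix completion is accurate and stable). *There is an absolute constant $C$ such that the following holds for each of the three algorithms. Let $L\ge\log d$, $T\le e^L$ and $B\ge8\sigma L$, and suppose*
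$$b\ge C\kappa^2\tau^2L^4\mu rd,\qquad Ca\tau L^2\big(\sigma\sqrt{d/p}+B/p\big)\le s_r .$$
*Then with probability at least $1-e^{-L}$, the iterates are uniquely defined, and for all $t\le T$,*
$$\max\Big(\|M_t-M\|,\ \frac d{\mu r}\|M_t-M\|_\infty\Big)\le C\big(aL^2\sigma\sqrt{d/p}+\rho^ts_r\big).\tag{6}$$
*Moreover, for all $t\le T$, all $i$ and all admissible $z'$,*
$$\|M_t(S)-M_t(S^{i\leftarrow z'})\|_\infty\le\gamma:=CL^2\,\frac{\mu rd}{b}\,(aB+\nu s_1).\tag{7}$$

Here $\nu s_1$ is the natural upper bound on the entries of $M$. Taking $L=\log d$, SVP and ALS need $O(\kappa^2\mu rd\log^4d)$ examples. GD makes the second term of (6) polynomially small in $T=O(\kappa\log d)$ steps, and then needs $O(\kappa^4\mu rd\log^6d)$ examples.

If the example space consists of admissible examples, (7) is strong $(\gamma,e^{-L})$ hypothesis stability for every loss that is $1$-Lipschitz in the prediction. Take $b=n\asymp d^2$, with $r,\mu,\kappa,\sigma,\nu s_1$ of order one and $L,B$ polylogarithmic. Then $\gamma=\tilde O(1/\sqrt n)$, the rate for which Wu and Nichani sought examples.

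Uniform stability fails already for $M_1$. Suppose $b=n$ and $B\ge\|M\|_\infty$, and let all examples equal $((1,1),0)$. One admissible replacement in position $(2,2)$ then moves $M_1$ by at least $B/p$.

We reduce the theorem to three calculations. Let $c$ be a small absolute constant. Given $0<\alpha\le c/(\kappa\tau)$ and $0<\eta\le cs_r/(a\tau)$, put
$$u_t=a\eta+\alpha s_1\rho^{t-1},\qquad\text{so that}\qquad u_t\le2cs_r/\tau,\quad u_{t+1}\ge\rho u_t .$$
For each algorithm we will give a system with $O(T)$ unknowns that satisfies (3) and contains flat unknowns $\Delta_t$ of weight at most $500u_t$. We will also check that every regular solution with $\|X_v\|\le2x_v$ has $M_t=M+\Delta_t$.

*Proof of Theorem 4.1, given these systems.* Apply Theorem 3.2 twice with $\alpha=c/(\kappa\tau)$. The choice $\eta=\alpha s_1/a$ gives $u_t\le2\alpha s_1$, and hence (7). For (6), replace $B$ by $8\sigma L$, which is at most $\sigma\sqrt{dp}$, and take $\eta=\max(\theta\sigma\sqrt{d/p},\,\rho^T\alpha s_1/a)$. □

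### 4.1 Singular value projection

Let $P=UU^\top$, $Q=VV^\top$ and $M^+=V\Sigma^{-1}U^\top$. These are flat constants of weights $1$, $1$ and $1/s_r$, and $M$ has weight $s_1$. We describe singular subspaces by the usual Riccati equations:
$$\Phi=(I-P-\Phi)W(Q+\Psi)M^+,\qquad \Pi=P+\Phi+\Pi(\Phi^\top-\Phi),\tag{8}$$
$$\Psi=(I-Q-\Psi)W^\top(P+\Phi)M^{+\top},\qquad \Gamma=Q+\Psi+\Gamma(\Psi^\top-\Psi).\tag{9}$$

**Lemma 4.2.** *Suppose (8) holds, $\|\Psi\|\le1$ and $\|W\|<s_r/3$. Then $\Phi=(I-P)\Phi P$, and $\Pi$ is the orthogonal projector onto the $r$-dimensional range of $P+\Phi$. If also $\Psi=(I-Q)\Psi Q$, then this is the range of $(M+W)(Q+\Psi)$, and*
$$(I-\Pi)M=-(I-\Pi)W(Q+\Psi).\tag{10}$$
*The transposed statements hold for (9).*

*Proof.* We have $\Phi P=\Phi$ and $P\Phi=-P\Phi W(Q+\Psi)M^+$. The norm bounds force $P\Phi=0$, so $P+\Phi$ is an idempotent of rank $r$. The orthogonal projector $\Pi'$ onto its range satisfies $\Pi'(P+\Phi)=P+\Phi$ and $\Pi'(P+\Phi^\top)=\Pi'$. It therefore solves the equation for $\Pi$, whose solution is unique because $I+\Phi-\Phi^\top$ is invertible.

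Under the extra assumption, $M(Q+\Psi)=M$, and (8) gives $(I-P-\Phi)(M+W)(Q+\Psi)=0$. The matrix $M+W(Q+\Psi)$ has rank at least $r$, so its range equals that of $P+\Phi$. Multiplying it by $I-\Pi$ gives (10). □

For SVP, set $\Delta_0=-M$. For each $t$, take (8) and (9) with subscript $t$, together with
$$W_t=N_t-\xi_t\circ\Delta_{t-1},\qquad \Delta_t=\Pi_tW_t+(I-\Pi_t)W_t(Q+\Psi_t).\tag{11}$$
Here and below, every unknown other than $W_t$ is flat. For small $c$, the following table verifies (3).

| Unknown | Weight | Majorant at most |
|---|---|---|
| $W_t$ | $2u_t$ | $1.5u_t$ |
| $\Phi_t,\Psi_t$ | $10u_t/s_r\le0.1$ | $5u_t/s_r$ |
| $\Pi_t,\Gamma_t$ | $2$ | $1.5$ |
| $\Delta_t$ | $24u_t$ | $11u_t$ |

Consider a solution with $\|X_v\|\le2x_v$. By Lemma 4.2, $\Pi_t$ and $\Gamma_t$ project onto a pair of singular subspaces of $M+W_t$. By (10), the complementary block has norm at most $2\|W_t\|<s_r-\|W_t\|$. So these are the leading singular subspaces, and
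$$[M+W_t]_r=\Pi_t(M+W_t)=M+\Delta_t.$$
By (1), this is the SVP recursion.

### 4.2 Alternating least squares

For $t=1$, keep the preceding equations. For even $t$, let $\Psi_t,\Gamma_t$ stand for $\Psi_{t-1},\Gamma_{t-1}$. Take (8) with subscript $t$, and replace (11) by
$$W_t=N_t-\xi_t\circ\Delta_t,\qquad \Delta_t=W_t\Gamma_{t-1}+(P+\Phi_{t-1})^\top W_{t-1}(I-\Gamma_{t-1}).\tag{12}$$
For odd $t\ge3$, exchange the roles of rows and columns. The same weights work, since the majorant of $\Delta_t$ is now at most $4u_t+6.6u_{t-1}\le18u_t$.

Let $t$ be even, and suppose inductively that $\Gamma_{t-1}$ projects onto the row space of $M_{t-1}$. The transpose of (10) turns (12) into
$$M+\Delta_t=(M+W_t)\Gamma_{t-1}.$$
Hence $\nabla f_t(M+\Delta_t)\Gamma_{t-1}=(\Delta_t-W_t)\Gamma_{t-1}=0$, so $M+\Delta_t$ solves the least squares problem. By Lemma 4.2, its column space is the range of $\Pi_t$.

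If the minimizer were not unique, some nonzero $D=D\Gamma_{t-1}$ would vanish on batch $t$, so that $\xi_t\circ D=-D$. Then $(D,D)$ would lie in the kernel of the diagonal block of $I-DF$ belonging to $(W_t,\Delta_t)$. But (12) involves only these two unknowns and earlier ones, so $I-DF$ is block triangular, and this contradicts regularity. The odd steps are symmetric.

### 4.3 Gradient descent and SGD

Let $H=U\Sigma U^\top$, $J=V\Sigma V^\top$, $H_t=U_tU_t^\top$, $J_t=V_tV_t^\top$ and $\lambda=hs_r$. Note that $\rho\ge1-\lambda/2$. For $t=1$ we again keep the equations of Section 4.1.

With $W_{t+1}=N_{t+1}-\xi_{t+1}\circ\Delta_t$ and the abbreviation $G=\Delta_t-W_{t+1}$, a gradient step gives
$$\begin{aligned}
H_{t+1}&=H_t-h(GM_t^\top+M_tG^\top)+h^2GJ_tG^\top,\\
J_{t+1}&=J_t-h(G^\top M_t+M_t^\top G)+h^2G^\top H_tG,\\
\Delta_{t+1}&=\Delta_t-h(H\Delta_t+\Delta_tJ)+hR_t,
\end{aligned}\tag{13}$$
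where $M_t=M+\Delta_t$ and
$$R_t=HW_{t+1}+W_{t+1}J-(H_t-H)G-G(J_t-J)+hGM_t^\top G.$$
We use the first two lines as equations for the unknowns $H_t-H$ and $J_t-J$. To exhibit the contraction in the third, introduce unknowns for the blocks $\Delta^1=P\Delta Q$, $\Delta^2=(I-P)\Delta Q$ and $\Delta^3=P\Delta(I-Q)$. These formulas define them at $t=1$. Afterwards we impose
$$\begin{aligned}
\Delta^1_{t+1}&=(\tfrac12P-hH)\Delta^1_t+\Delta^1_t(\tfrac12Q-hJ)+hPR_tQ,\\
\Delta^2_{t+1}&=\Delta^2_t(Q-hJ)+h(I-P)R_tQ,\\
\Delta^3_{t+1}&=(P-hH)\Delta^3_t+hPR_t(I-Q),
\end{aligned}$$
and, for $t\ge2$,
$$\Phi_t=(\Delta^2_t-\Phi_t\Delta^1_t)M^+,\qquad \Delta_t=\Delta^1_t+\Delta^2_t+\Delta^3_t+\Phi_t\Delta^3_t.\tag{14}$$

These equations reproduce the algorithm. Indeed, if they do so up to time $t-1$, then the three blocks at time $t$ are correct. The true iterate has rank at most $r$, and its block $M+\Delta^1_t$ has rank $r$. Since (14) gives $\Phi_t(M+\Delta_t^1)=\Delta_t^2$, the vanishing of the Schur complement shows that the fourth block is $\Phi_t\Delta^3_t$.

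Give the three blocks weight $100u_t$, and give $W_{t+1}$ weight $2u_t/\kappa$. For $t\ge2$, give $\Delta_t$ weight $500u_t$ and $\Phi_t$ weight $1/10$. Give $H_t-H$ and $J_t-J$ weight $10^{-4}s_r(1+t/\tau)$. For small $c$, we check (3) as follows.

- The majorants of $W_{t+1}$, $\Phi_t$ and $\Delta_t$ are at most $1.5u_t/\kappa$, $1/20$ and $310u_t$.
- The majorant of $R_t$ is at most $5s_ru_t$. So each block at time $t+1$ has majorant at most $(1-0.9\lambda)100u_t\le(1-0.4\lambda)100u_{t+1}$.
- The increments of $H_t$ and $J_t$ have majorant at most $Cu_t\le10^{-4}s_r/(2\tau)$.

The relative slack is at least $\min(0.4\lambda,1/(4\tau))$. This exceeds $e^{-L}$, because $b\le d^2$ forces $\kappa\tau\le\sqrt{d/C}$.

It remains to give equations for $H_1=(M_1M_1^\top)^{1/2}$; those for $J_1$ are symmetric. Introduce an unknown $Y$ of weight $y=100\kappa u_1$, with
$$H_1-H=(P+\Phi_1)(H+Y)(P+\Phi_1)^\top-H,$$
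$$Y=P\big[(\tfrac12P-hH)Y+Y(\tfrac12P-hH)+hR_0\big]P,$$
$$R_0=\Delta_1M^\top+M\Delta_1^\top+\Delta_1\Delta_1^\top-Y^2-(H+Y)\Phi_1^\top\Phi_1(H+Y).$$
Since $\kappa u_1\le2cs_r$, the majorant of $R_0$ is at most $50s_1u_1=s_ry/2$. So that of $Y$ is at most $(1-\lambda)y$. After cancelling $PHP$ against $H$, that of $H_1-H$ is at most $C\kappa u_1\le10^{-4}s_r/2$. This verifies (3).

The equation for $Y$ is a strict contraction on $\|Y\|\le s_r/4$ and commutes with transposition. Its solution in this ball is therefore symmetric, and $H+Y\succeq0$. Rearranged, the equation says
$$(H+Y)(P+\Phi_1^\top\Phi_1)(H+Y)=PM_1M_1^\top P.$$
Since $(P+\Phi_1)M_1=M_1$, the matrix $H_1$ just defined is positive semidefinite with square $M_1M_1^\top$, as required. This completes the proof of Theorem 4.1.

## 5 Discussion

The standard unregularized algorithms for matrix completion are almost-everywhere stable, and they are accurate from a number of examples linear in the rank. All the probability in the proof lies in Theorem 3.2, which makes no reference to a particular algorithm. It rests on the count (2): reusing an observation creates a cycle in a graph, and incoherence pays for that cycle. The applications then need only algebra and the triangle inequality.

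The results have several limits. We have not optimized the powers of $\kappa$ and $\log d$, and we do not claim that the entrywise error is optimal in $r$. The failure probability $e^{-L}$ can be superpolynomially small, but it is far larger than the $e^{-\Omega(n)}$ considered in [19]. For gradient descent the hypotheses depend on $T$, because the majorant ignores cancellations in the drift of $H_t$ and $J_t$. For SGD, every batch must itself be large enough to complete the matrix, so steps on single examples remain open. Finally, Lemma 3.1 uses that the cumulants are the same at every entry. It would be interesting to know what survives under nonuniform sampling.
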